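# Identifiable Interventions from Nonidentifiable Dictionaries for Low-Redundancy Codes of Sparse Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sparse autoencoders can fit the same activations without sharing a decoder direction, so an intervention that is well defined for one decoder may be an artifact of it. We study when a learned intervention is an intervention on the features that generated the data. We assume that these features are independent, rarely active and nondegenerate, and that their dictionary has a bounded restricted condition number. For an accurate code of low total correlation, the distance from a learned intervention to a true one then equals its instability, up to constant factors and explicit additive errors. Instability is defined by the autoencoder alone. In particular, if a deletion on $k$-sparse codes has noise amplification at most $K$ at sparsity $rk$, it deletes a fixed set of true features up to squared error $O(K^2(\varepsilon^2+\eta+1/r+\sqrt p))$ relative to the activation. Here $\varepsilon$ is the reconstruction error, $\eta$ is the normalized total correlation, and $p$ bounds the feature frequencies. The first three terms are each sharp. The bound is independent of width and dimension, and it applies to autoencoders in which no atom resembles a true feature. For equally frequent features with amplitudes bounded below, near-minimal description length supplies the condition on $\eta$.

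## 1 Introduction

A sparse autoencoder (SAE) edits an activation by subtracting the contributions of selected latents. Anonymous (2026) showed that such an edit can be well defined even when the code is not unique, and introduced a modulus $\kappa_k(w)$ that measures its noise amplification. That theory holds the decoder fixed. But decoders are learned, and they vary with seed and width (Paulo and Belrose, 2025; Leask et al., 2025). Ablations of matched latents often fail to carry from one seed to another (Li, 2026). This leaves the question on which the value of a certificate depends: *is a stable intervention an intervention on the true features?*

Let $u$ be a true feature direction and $c$ a unit vector orthogonal to all the data. A decoder may write $u$ as $(u-c)+c$. Deleting the atom $c$ is stable, yet it moves the activation out of the span of the data. Another decoder may store whole combinations of features as atoms. None of its atoms is a feature, yet a group of them can delete exactly a set of features. The first decoder reports the same event twice, and the second does not.

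We prove that, for sparse independent features with a well-conditioned dictionary, this redundancy is the only obstruction, provided that reconstruction is accurate and stability holds at a large constant multiple of the code sparsity. Theorem 1 bounds the distance to a true intervention by the instability, and the instability by that distance. It covers deletions and attenuations, and features may be signed or multidimensional. The encoder is arbitrary, and the learned decoder need not satisfy any spark, coherence or isometry condition.

The proof has two parts. Stability forces an intervention to be nearly affine in the true features, whatever the redundancy (Section 3). Low redundancy forces every partition of the latents to divide the active features whole, up to a term that carries little information and that stability removes (Section 4). An affine map that only rescales whole features is diagonal (Section 5). Recovering the dictionary cannot be a step in this argument, because it is impossible under the same hypotheses (Section 6).

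**Relation to prior work.** The modulus and the distinction between codes and interventions come from Anonymous (2026). The closest ground-truth guarantees identify atoms. Garfinkle and Hillar (2019) do so under a bound on the learned width and below an instance-dependent noise level. Nelson et al. (2026) assume approximate restricted isometry of the learned decoders and let the error vanish at fixed sparsity. Peng et al. (2026) assume lower restricted isometry and the correct sparsity. These results allow dependent features, which our main theorem does not. Ours applies where atom recovery fails, requires stability only of the intervention in question, and tolerates constant relative error uniformly in the number of active features.

Ayonrinde et al. (2024) proposed description length as a criterion for SAEs. Minimizing total correlation is the principle of independent component analysis (Comon, 1994), although our normalization permits far more dependence than would identify components. Our first linearity test is a form of direct-sum testing (David et al., 2017). Section 4 uses the four-cycle distribution from entropy proofs of Sidorenko-type inequalities (Szegedy, 2014). Lemma 5 is an instance of Maurey's empirical method (Pisier, 1981).

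## 2 Faithful interventions rather than dictionary recovery

**True features.** Write $|\cdot|$ for Euclidean norm or cardinality. Logarithms are natural. The activation is
$$x=Us=\sum_{i=1}^N U_is_i\in\mathbb R^n,\qquad s_i\in\mathbb R^{n_i},\quad |s_i|\le1 .$$
Let $S=\{i:s_i\ne0\}$, $p_i=\Pr(i\in S)>0$ and $\ell=\sum_ip_i\ge1$. Let $\nu_i$ be the law of $s_i$ given $i\in S$. Fix an even integer $r\ge2$ and constants $\alpha,\beta,\mu>0$.

- **(A1) Sparse independent features.** The $s_i$ are independent and $p_i\le p\le1/e$. Put $L=\log(1/p)$.
- **(A2) Nondegenerate features.** For $a\sim\nu_i$ we have $\mathbb E\,aa^\top\succeq\mu\,\mathrm{Id}$, and every square matrix $M$ satisfies $\mu\min_{v\in\mathbb R}\mathbb E|Ma-va|^2\le\mathbb E\operatorname{dist}(Ma,\mathbb Ra)^2$.
- **(A3) Restricted conditioning.** $\alpha|h|\le|Uh|\le\beta|h|$ whenever $h$ has at most $\lceil r\ell\rceil$ nonzero blocks.

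For scalar features, (A2) says only that $\mathbb Ea^2\ge\mu$. In higher dimensions its second part prevents two separate features from being counted as one. The uniform law on the unit sphere of $\mathbb R^d$ satisfies it with $\mu=1/d$ (Appendix A). Assumption (A3) allows $N\gg n$.

Throughout, $C$ denotes a constant depending only on $\alpha,\beta,\mu$. For a random vector $X$, put
$$\|X\|=(\mathbb E|X|^2/\ell)^{1/2}.$$
With this normalization $\|x\|$ is of order one.

**The autoencoder.** An SAE is a decoder $D\in\mathbb R^{n\times m}$ with unit columns and a random code $z\in\mathbb R_+^m$ jointly distributed with $s$. The encoder may be nonlinear, randomized, or applied to a noisy observation. Except in Corollary 2, $z$ takes finitely many values. Its reconstruction error and *redundancy* are
$$\varepsilon=\|Dz-x\|,\qquad \eta=\frac{\sum_jH(z_j)-H(z)}{\ell L}.\tag{1}$$
The numerator of $\eta$ is the total correlation of the code. Small $\eta$ still allows $\eta L$ nats of dependence per active feature.

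For $w\in[0,1]^m$ and $W=\operatorname{diag}(w)$, the intervention subtracts $DWz$. A deletion has $w=\mathbf 1_G$ and $W=P_G$. A *true* intervention subtracts $UVs=\sum_iv_iU_is_i$ for a fixed $v\in[0,1]^N$. Define
$$\operatorname{err}(w)=\min_{v\in[0,1]^N}\|DWz-UVs\|.$$

**Stability.** Following Anonymous (2026), $\kappa_k(w)$ is the least $K$ such that $|DWh|\le K|Dh|$ for every $h$ with at most $k$ positive and $k$ negative entries. We use a version that tolerates violations. An *admissible difference* is a random vector
$$h=\frac1r\sum_{t=1}^r(z^t-\tilde z^t),$$
where the $2r$ terms are coupled arbitrarily and each is either distributed as $z$ or identically zero. For $K\ge1$, the *instability* is
$$\gamma_K(w)=\sup_{h\text{ admissible}}\big(\|DWh\|-K\|Dh\|\big)\ge0.\tag{2}$$
Apart from the normalization by $\sqrt\ell$, it depends only on $D$, $w$ and the law of the code. If $z$ is $k$-sparse and $\kappa_{rk}(w)\le K$, then $\gamma_K(w)=0$.

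Set $\eta_w=\eta$ for binary $w$, and $\eta_w=\eta\log(e+\|z\|^2/\eta)$ otherwise, with value zero at $\eta=0$. Put
$$\delta_w^2=\varepsilon^2+\eta_w+1/r+\sqrt p,$$
and write $\delta$ for its value on binary weights.

**Theorem 1 (Stability is faithfulness).** *Assume (A1)–(A3). For every SAE, every $w\in[0,1]^m$ and every $K\ge1$,*
$$\operatorname{err}(w)\le C\big(\gamma_K(w)+K\delta_w\big).\tag{3}$$
*If $w$ is binary, this bound is achieved by a binary $v$. Conversely, if $K\ge\beta/\alpha$, then*
$$\gamma_K(w)\le2\operatorname{err}(w)+C(\varepsilon+r^{-1/2}).\tag{4}$$

Thus a deletion on $k$-sparse codes with $\kappa_{rk}(\mathbf 1_G)\le K$ has a set $T\subseteq[N]$, the same for all inputs, with
$$\|DP_Gz-UP_Ts\|^2\le CK^2\big(\varepsilon^2+\eta+1/r+\sqrt p\big).$$
Up to this error, the stable deletions of all SAEs for the same data belong to one family, the deletions of sets of true features.

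### 2.1 Description length controls redundancy

The redundancy can be bounded from the width and sparsity alone.

**Corollary 2 (Efficient autoencoders).** *Assume (A1)–(A3), $p_i=p$ for all $i$, and $|s_i|\ge\mu$ for $i\in S$. Let $z$ be any nonnegative real-valued $k$-sparse code, $1\le k\le m$, with $|z|\le\rho\sqrt\ell$ for some $\rho>0$. Suppose that, for some $\theta\ge0$,*
$$k\log\frac{e^2(1+\rho\sqrt L)\,m}{k}\le(1+\theta)\,\ell\log\frac N\ell.\tag{5}$$
*If $\kappa_{rk}(\mathbf 1_G)\le K$ with $K\ge1$, then some $T\subseteq[N]$ satisfies*
$$\|DP_Gz-UP_Ts\|^2\le CK^2(\varepsilon^2+\theta+1/r+1/L).$$

The left side of (5) bounds the cost of describing a rounded code. Accurate reconstruction forces that code to carry nearly $\ell L$ nats, which leaves little room for redundancy (Appendix B). For bounded $\rho$ and $N/\ell\to\infty$, condition (5) holds with $\theta=o(1)$ whenever $k=(1+o(1))\ell$ and $m\le N(N/\ell)^{o(1)}$.

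### 2.2 Many small groups share one error budget

The error in (3) is relative to the whole activation. For a jointly stable family, the same budget covers all members together.

**Corollary 3 (Simultaneous identification).** *Assume (A1)–(A3). Let $G_1,\dots,G_q$ be disjoint sets of latents such that $\gamma_K(\mathbf 1_G)\le\gamma$ for every union $G$ of them. There are disjoint $T_1,\dots,T_q\subseteq[N]$ with*
$$\sum_{a=1}^q\|DP_{G_a}z-UP_{T_a}s\|^2\le C(\gamma+K\delta)^2.$$

The bound does not depend on $q$, and the groups may be single latents. Appendix C proves it by applying Theorem 1 to random unions.

### 2.3 Passing to conditional expectations

Our arguments use conditional expectations, which are not sparse. Two lemmas extend the hypotheses to them.

Put $|h|_1=\sum_i|h_i|$, and call a random feature vector $h$ *light* if $\mathbb E|h|_1^2\le32\ell^2$. Since $\mathbb E|S|^2\le2\ell^2$, any vector dominated blockwise in norm by a copy of $s$ has $\mathbb E|h|_1^2\le2\ell^2$. Averages and conditional expectations preserve this bound, and a signed sum of at most four such vectors is light. This covers every use of the next lemma.

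**Lemma 4.** *Under (A3), every light $h$ satisfies $\|Uh\|\le\beta\|h\|+Cr^{-1/2}$ and $\alpha\|h\|\le\|Uh\|+Cr^{-1/2}$.*

The standard proof is in Appendix A. In particular $\|x\|\le C$.

**Lemma 5.** *Let $(Y,z^+,z^-)$ be jointly distributed, where $z^+$ has the law of $z$ and $z^-$ either has that law or is zero. Then $h=\mathbb E[z^+-z^-\mid Y]$ satisfies*
$$\|DWh\|\le K\|Dh\|+\gamma_K(w)+CK(\varepsilon+r^{-1/2}).$$

*Proof.* Let $\bar h$ be the average of $r$ copies of $z^+-z^-$ that are independent given $Y$. It is admissible, so Jensen's inequality gives $\|DWh\|\le\|DW\bar h\|\le K\|D\bar h\|+\gamma_K(w)$. Conditional independence gives $\|D(\bar h-h)\|\le2\|Dz\|/\sqrt r$, and $\|Dz\|\le C+\varepsilon$. □

## 3 Stable interventions are affine in the true features

This section makes no assumption on redundancy. For a random vector $X$ jointly distributed with $s$, let $\operatorname{aff}(X)=\inf_{c_0,\Phi}\|X-c_0-\Phi s\|$, where $\Phi$ ranges over linear maps.

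**Theorem 6 (Linearity).** *Under (A1)–(A3), every SAE and every $w\in[0,1]^m$ satisfy*
$$\operatorname{aff}(DWz)\le C\big(\gamma_K(w)+K\varepsilon+Kr^{-1/2}\big).$$

We construct two tests from coupled copies of $s$. To each copy we attach the other variables, such as $z$ and $X$, by drawing them from their conditional law given that copy, using fresh randomness. Both tests are therefore linear and commute with fixed matrices.

**Exchanging features.** Take independent $s^1,s^2$ and an independent uniform subset $R\subseteq[N]$. Let $s^3$ agree with $s^1$ on $R$ and with $s^2$ elsewhere, and let $s^4$ make the opposite choices. Set
$$\mathcal T_1X=X^1+X^2-X^3-X^4.$$

**Exchanging amplitude for frequency.** Let $\chi_i(a,a')=a^\top\Sigma_i^{-1}a'$, where $\Sigma_i=\mathbb E_{\nu_i}aa^\top$. Then $|\chi_i|\le1/\mu$, and $\mu\le1$. Independently for each $i$, draw $Y_i$ with the law of $s_i$. Given $Y_i=a\ne0$, let $s_i^+$ and $s_i^-$ have the following laws on nonzero values, with the remaining mass at zero:
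$$\tfrac\mu2\big(\delta_a+\chi_i(a,\cdot)_-\,\nu_i\big)\qquad\text{and}\qquad\tfrac\mu2\,\chi_i(a,\cdot)_+\,\nu_i .$$
Here $\delta_a$ is a point mass and the subscripts denote negative and positive parts. Each measure has mass at most one, and its average over $a\sim\nu_i$ is dominated by $\nu_i$. The part of $p_i\nu_i$ still missing has mass at most $p_i\le1-p_i$, so we can supply it on the event $Y_i=0$. Then $s^+$ and $s^-$ both have the law of $s$. Set
$$\mathcal T_2X=\mathbb E[X^+-X^-\mid Y].$$

Clearly $\|\mathcal T_1X\|\le4\|X\|$ and $\|\mathcal T_2X\|\le2\|X\|$.

**Lemma 7.** *We have $\mathcal T_1s=\mathcal T_2s=0$, and $\operatorname{aff}(X)\le C(\|\mathcal T_1X\|+\|\mathcal T_2X\|)$ for every square-integrable $X$.*

*Proof.* The identity $\mathcal T_1s=0$ holds by construction. Assume $\mathbb EX=0$, and write $X=X_\circ+\sum_{T\ne\varnothing}X_T$. Here $X_\circ=X-\mathbb E[X\mid s]$, and the $X_T$ are the orthogonal Hoeffding components of $\mathbb E[X\mid s]$ (Efron and Stein, 1981). The pairs $(X^1,X^2)$ and $(X^3,X^4)$ are each independent. Each of the other four pairs has inner product $\sum_T2^{-|T|}\|X_T\|^2$. Hence
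$$\|\mathcal T_1X\|^2=4\|X_\circ\|^2+4\sum_{T\neq\varnothing}(1-2^{1-|T|})\|X_T\|^2\ge2\|X-X_{\rm add}\|^2,\tag{6}$$
where $X_{\rm add}=\sum_iX_{\{i\}}$.

Write $X_{\rm add}=c_0+\sum_i\phi_i(s_i)$ with $\phi_i(0)=0$. Then $\mathcal T_2X_{\rm add}=\sum_i\psi_i(Y_i)$. The summands are independent, and they are centered because $s_i^+$ and $s_i^-$ have the same law. For $a\ne0$,
$$\psi_i(a)=\tfrac\mu2\big(\phi_i(a)-\Phi_ia\big),\qquad\Phi_ia=\int\chi_i(a,a')\phi_i(a')\,\nu_i(da').$$
The map $\Phi_i$ is linear, and it equals $\phi_i$ when $\phi_i$ is linear. In that case centering also forces $\psi_i(0)=0$, which proves $\mathcal T_2s=0$. In general,
$$\|\mathcal T_2X_{\rm add}\|^2\ge\frac{\mu^2}4\sum_i\|\phi_i(s_i)-\Phi_is_i\|^2\ge\frac{\mu^2}4\operatorname{aff}(X_{\rm add})^2,$$
because variances of independent terms add. Combine this with (6) and $\|\mathcal T_2X_{\rm add}\|\le\|\mathcal T_2X\|+2\|X-X_{\rm add}\|$. □

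*Proof of Theorem 6.* Both tests annihilate $Us$, so $\|D\mathcal T_1z\|\le4\varepsilon$ and $\|D\mathcal T_2z\|\le2\varepsilon$. Since $r$ is even, $\frac12\mathcal T_1z$ is admissible. Lemma 5 applies to $\mathcal T_2z$. Therefore
$$\|\mathcal T_1DWz\|+\|\mathcal T_2DWz\|\le C\big(\gamma_K(w)+K\varepsilon+Kr^{-1/2}\big),\tag{7}$$
and Lemma 7 finishes the proof. □

## 4 Low redundancy keeps features whole

Linearity does not exclude the example $u=(u-c)+c$. We now show that low redundancy does. This section uses only (A3), $|s_i|\le1$, and the following consequences of (A1):
$$\Pr(T\subseteq S)\le p^{|T|}\ \text{ for all }T,\qquad\mathbb E|S|\le\ell,\qquad\mathbb E|S|^2\le2\ell^2.\tag{8}$$
Its results therefore also hold for dependent features satisfying (8). Write $\xi\odot s=(\xi_is_i)_i$.

**Theorem 8 (Whole features).** *Assume (A3) and (8). For every SAE and every $w\in[0,1]^m$, there is a function $\xi=\xi(z)\in[0,1]^N$, binary when $w$ is binary, such that*
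$$\|DWz-U(\xi\odot s)\|\le\gamma_K(w)+CK\delta_w.$$

### 4.1 Predicting a rare feature costs information

A *prediction from $Y$* is a vector $\mathbb E[s'\mid Y]$, where $s'$ is any copy of $s$ jointly distributed with $Y$. A prediction from a function of $Y$ is also a prediction from $Y$, since the copy can be drawn from that function alone. We write $I$ for mutual information.

**Lemma 9.** *(a) If $|y_i|\le|s_i|$ for all $i$, then*
$$\|\mathbb E[y\mid Y]\|^2\le\frac{2I(s;Y)}{\ell L}+2\sqrt p.$$
*(b) If $f$ and $g$ are predictions from $Y_1$ and $Y_2$ respectively, then*
$$\frac1\ell\,\mathbb E\sum_i|f_i||g_i|\le\frac{2I(Y_1;Y_2)}{\ell L}+2\sqrt p.$$

*Proof.* Fix $t\in[0,1]^N$ and put $\lambda=L/2$. Expanding the product and using (8) gives
$$\mathbb E\,e^{\lambda\sum_{i\in S}t_i}=\mathbb E\prod_i\big(1+(e^{\lambda t_i}-1)\mathbf 1_{i\in S}\big)\le\prod_i\big(1+p(e^{\lambda t_i}-1)\big)\le e^{\sqrt p\,\sum_it_i}.$$
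The last step uses $e^{\lambda t_i}-1\le t_ie^\lambda$.

The Donsker–Varadhan inequality states that $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$. Apply it to the conditional and unconditional laws of $s$. For any $t=t(Y)\in[0,1]^N$ with $\mathbb E\sum_it_i\le\ell$, and since $L\ge1$, it yields
$$\mathbb E\sum_i|s_i|t_i\le2I(s;Y)/L+2\sqrt p\,\ell.\tag{9}$$

For (a), take $t_i=\mathbb E[|s_i|\mid Y]$. The left side of (9) is then $\mathbb E\sum_it_i^2$.

For (b), realize the two copies so that $s^1-Y_1-Y_2-s^2$ is a Markov chain. Then $\mathbb E|f_i||g_i|\le\mathbb E|s_i^1||s_i^2|$ and $I(s^1;s^2)\le I(Y_1;Y_2)$. Apply (9) with $t_i=|s_i^2|$. □

### 4.2 Every cut of the code divides the features

Fix any set $G$ of latents, stable or not. Put $A=z_G$ and $B=z_{G^c}$. Subadditivity of entropy gives
$$I_G:=I(A;B)\le\eta\ell L.$$
Let $A'$ be a fresh draw from the law of $A$ given $B$. Then $I(z;A')=I_G$.

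**Lemma 10 (Decomposition across a cut).** *There are a function $\xi(z)\in\{0,1\}^N$ and a function $J$ such that*
$$\|DP_Gz-U(\xi\odot s)-J(A')\|\le C\delta.$$

*Proof.* Define
$$\sigma=\sigma(A,B)=\mathbb E[s\mid A,B],\qquad f=\mathbb E[s\mid A],\qquad g=\mathbb E[s\mid B].$$
Conditional expectation is an orthogonal projection, so $\|U\sigma-Dz\|\le\varepsilon$ and $\|U(s-\sigma)\|\le\varepsilon$. Lemma 4 gives
$$\|s-\sigma\|\le C(\varepsilon+r^{-1/2}).\tag{10}$$
The main task is to show that $\sigma$ is close to $f+g$.

*Step 1: a nearly independent square.* Draw $B'$ afresh from the law of $B$ given $(A,A')$. Then $(A,A',B')$ has the law of $(A,A',B)$. Hence all four pairs $(A,B)$, $(A',B)$, $(A,B')$, $(A',B')$ have the law of the code. We have $H(A,A',B)=H(B)+2H(A)-2I_G$, and therefore
$$H(A,A',B,B')=2H(A,A',B)-H(A,A')\ge2H(A)+2H(B)-4I_G.$$
So the four variables have total correlation at most $4I_G$. This also bounds the mutual information between any two disjoint subfamilies of them.

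*Step 2: the additive relation.* Since $Dz=D_GA+D_{G^c}B$, the alternating sum of the four reconstructions is exactly zero. Lemma 4 gives
$$\|\sigma(A,B)-\sigma(A',B)-\sigma(A,B')+\sigma(A',B')\|\le C\delta.$$
Take the conditional expectation given $(A,B)$. The second term becomes $g$. The fourth has norm at most $C\delta$ by Lemma 9(a), applied to a copy of $s$ drawn from $(A',B')$, because $I(A',B';A,B)\le4I_G$. Thus
$$\|\sigma-g-f^*\|\le C\delta,\qquad f^*=\mathbb E[\sigma(A,B')\mid A,B].\tag{11}$$

Repeat the construction with the two sides exchanged, using fresh randomness given $(A,B)$. This produces $A''$ such that $(A'',B)$ has the law of the code, $I(A;A'',B)\le4I_G$, and
$$\|\sigma-f-g^*\|\le C\delta,\qquad g^*=\mathbb E[\sigma(A'',B)\mid A,B].\tag{12}$$

*Step 3: the two sides barely overlap.* Put $Y_1=(A,B')$ and $Y_2=(A'',B)$. The variables $B'$ and $A''$ are independent given $(A,B)$, so the chain rule gives
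$$I(Y_1;Y_2)=I(A,B';B)+I(A;A''\mid B)\le8I_G.$$
Both $f$ and $\sigma(A,B')$ are predictions from $Y_1$. Both $g$ and $\sigma(A'',B)$ are predictions from $Y_2$. The same conditional independence and four applications of Lemma 9(b) give
$$\big|\mathbb E\langle f^*-f,\,g^*-g\rangle\big|=\big|\mathbb E\langle\sigma(A,B')-f,\,\sigma(A'',B)-g\rangle\big|\le C\delta^2\ell.$$
By (11) and (12), both $f^*-f$ and $g^*-g$ lie within $C\delta$ of $e=\sigma-f-g$. Hence $\|e\|^2\le C\delta^2+C\delta\|e\|$, so $\|e\|\le C\delta$. Together with (10) and Lemma 9(b), this proves
$$\|s-f-g\|\le C\delta,\qquad\mathbb E\sum_i|f_i||g_i|\le C\delta^2\ell.\tag{13}$$

*Step 4: the mask and the remainder.* Let $\xi_i=\mathbf 1\{|f_i|>|g_i|\}$. In either case
$$|f_i-\xi_is_i|\le|s_i-f_i-g_i|+\min(|f_i|,|g_i|),$$
so (13) gives $\|f-\xi\odot s\|\le C\delta$.

Define $J(A)=D_GA-Uf$ and $\bar J(B)=D_{G^c}B-Ug$. By (13) and Lemma 4, $\|J(A)+\bar J(B)\|\le C\delta$. The same bound holds with $A'$ in place of $A$, since $(A',B)$ has the same law. Hence $\|J(A)-J(A')\|\le C\delta$. Finally $DP_Gz=Uf+J(A)$, and Lemma 4 applies to $f-\xi\odot s$. □

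### 4.3 Stability removes the remainder

The remainder $J(A')$ may be large, but it says little about $s$. If we average codes that share its value, the features average away and the remainder stays. Stability then forces it to be small.

*Proof of Theorem 8.* We first approximate $w$ by a convex combination $\tilde w=\sum_{c=1}^b\lambda_c\mathbf 1_{G_c}$ with
$$\|D(W-\tilde W)z\|\le\delta,\qquad b\eta\le C\eta_w.\tag{14}$$
For binary $w$, take $b=1$. Otherwise, round the weights independently and without bias to adjacent multiples of $1/(2^b-1)$. The columns have unit norm, so the expected value of $\|D(W-\tilde W)z\|^2$ is at most $\|z\|^2/(2^b-1)^2$. Fix a rounding that achieves this bound. Its binary digits give the sets $G_c$, with $\lambda_c=2^{c-1}/(2^b-1)$. The choice $b=\lceil\log_2(2+\|z\|/\sqrt\eta)\rceil$ gives (14). If $\eta=0$, any sufficiently large $b$ does.

Apply Lemma 10 to each $G_c$, drawing the $A_c'$ independently given $(s,z)$. Put
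$$Y=(A_1',\dots,A_b'),\qquad\xi=\sum_c\lambda_c\xi^c,\qquad y=\xi\odot s,\qquad J=\sum_c\lambda_cJ_c(A_c').$$
Then $J$ is a function of $Y$, and
$$\|DWz-Uy-J\|\le C\delta,\qquad I(s;Y)\le I(z;Y)\le\sum_cI(z;A_c')\le b\eta\ell L.\tag{15}$$

Lemmas 9(a) and 4 bound both $\|U\mathbb E[y\mid Y]\|$ and $\|U\mathbb E[s\mid Y]\|$ by $C\delta_w$. The second bound gives $\|D\mathbb E[z\mid Y]\|\le C\delta_w$. Lemma 5 with $z^-=0$ now gives
$$\|DW\mathbb E[z\mid Y]\|\le\gamma_K(w)+CK\delta_w.$$
Conditioning the first inequality in (15) on $Y$ shows that $\|J\|\le\gamma_K(w)+CK\delta_w$. Substituting this back into (15) proves the theorem. □

## 5 From whole features to fixed weights

The mask in Theorem 8 may depend on the input. The tests of Section 3 remove this dependence.

*Proof of Theorem 1.* Put $\Delta=\gamma_K(w)+K\delta_w$, and take $y=\xi\odot s$ from Theorem 8. By (7), for $j=1,2$,
$$\|U\mathcal T_jy\|\le\|\mathcal T_jDWz\|+4\|DWz-Uy\|\le C\Delta.$$
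The vectors $\mathcal T_jy$ are light, so Lemmas 4 and 7 give $\operatorname{aff}(y)\le C\Delta$. We can therefore write
$$y_i=M_is_i+\zeta_i+e_i,\qquad\|e\|\le C\Delta,$$
where $M_i$ is a matrix and $\zeta_i$ is an affine function of the features other than $i$.

On the event $s_i=0$ we have $y_i=0$, so $\zeta_i=-e_i$. Since $\zeta_i$ is independent of that event, $(1-p_i)\mathbb E|\zeta_i|^2\le\mathbb E|e_i|^2$. Hence
$$\sum_i\mathbb E|y_i-M_is_i|^2\le C\Delta^2\ell.$$
Since $y_i\in\mathbb Rs_i$, assumption (A2) supplies a scalar $v_i$ with $\mu\,\mathbb E|M_is_i-v_is_i|^2\le\mathbb E|y_i-M_is_i|^2$. Thus
$$\sum_i\mathbb E\big[(\xi_i-v_i)^2|s_i|^2\big]\le C\Delta^2\ell.$$
Clipping $v_i$ to $[0,1]$ does not increase $|\xi_i-v_i|$. If $\xi$ is binary, rounding $v_i$ to $\{0,1\}$ at most doubles it. Lemma 4 gives $\|Uy-UVs\|\le C\Delta$, and Theorem 8 then gives (3).

For the converse, let $v$ attain $\operatorname{err}(w)$ and let $h$ be admissible. Attach a copy of $s$ to each code in $h$ using the conditional law of $s$ given $z$, and attach zero to the identically zero terms. Let $g$ be the corresponding signed average, which is light. Then $\|Dh-Ug\|\le2\varepsilon$ and $\|DWh-UVg\|\le2\operatorname{err}(w)$. Lemma 4 gives
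$$\|UVg\|\le\beta\|g\|+Cr^{-1/2}\le(\beta/\alpha)\|Dh\|+C(\varepsilon+r^{-1/2}).$$
Taking the supremum over $h$ proves (4). □

## 6 Interventions can agree when no atoms do

Every error term in Theorem 1 can be small while the dictionary is entirely unidentified.

**Proposition 11 (No common atoms).** *For all integers $t\ge2$ and $1/p\ge3$, there are a model satisfying (A1)–(A3) for every $r$, with $\alpha=\beta=\mu=1$, and two SAEs for it with the following properties.*

1. *Both have $\varepsilon^2\le2/t$ and $\eta\le1/t$.*
2. *Every atom has correlation between $0$ and $\sqrt{2/t}$ with every true feature, and between $0$ and $2/t$ with every atom of the other SAE.*
3. *For one set $T$ containing half the features, each SAE has a group $G$ with $\kappa_k(\mathbf 1_G)\le1$ for all $k$ and $\|DP_Gz-UP_Ts\|\le\varepsilon$.*

Arrange the features in two square grids. One SAE has an atom for each typical pattern within a row, and the other does the same for columns. Both can delete the first grid. Appendix D.1 gives the calculation.

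## 7 Limits of the certificate

**Proposition 12 (Sharpness).** *Fix $K>1$ and $p\le1/e$. For orthonormal features with independent Bernoulli($p$) coefficients, there are SAEs and deletions $w$ of each of the following kinds.*

1. *$\varepsilon=0$, $\kappa_k(w)\le K$ for all $k$, and $\operatorname{err}(w)^2\ge(K^2-1)\eta/2$, where $\eta\in[\theta,2\theta]$ for any prescribed rational $\theta\in(0,1]$.*
2. *For any integer $r\ge1$ and $\varepsilon_0\ge0$, the codes are $k$-sparse and $\kappa_{rk}(w)\le K$. As $N\to\infty$, we have $\eta\to0$, $\varepsilon\to\varepsilon_0$ and $\operatorname{err}(w)^2\to(K^2-1)(\varepsilon_0^2+1/(4r))$.*
3. *$\varepsilon=0$, $\eta\le1/L$ and $\operatorname{err}(w)=1/2$.*

Appendix D.2 gives the constructions. For $K\ge2$, the first two show that the terms $K^2\varepsilon^2$, $K^2\eta$ and $K^2/r$ are each of optimal order. The case $r=1$ shows that a bounded modulus at the code's own sparsity, which makes an intervention independent of the encoder, does not make it faithful. The third shows that accuracy and low redundancy are insufficient without stability.

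**Limitations.** The fixed weights in Theorem 1 use independence of the features. Under (8) and (A3) alone, we obtain only an input-dependent mask. Errors are mean-square and relative to the whole activation. Corollary 3 controls small groups in aggregate, and stability of each group separately cannot replace its joint hypothesis (Appendix D.2). We do not know whether the logarithm in $\eta_w$ is necessary, and we have not optimized the dependence on $p$ or the constants. We give no efficient procedure for evaluating instability; exact certification of the modulus is coNP-complete in general (Anonymous, 2026). We have not tested whether trained SAEs meet the hypotheses.

**Conclusion.** For sparse, independent, nondegenerate features with a well-conditioned dictionary, an accurate low-redundancy autoencoder need not recover the features in order to intervene on them. Its faithful interventions are, up to explicit errors, exactly its stable ones.

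## A Elementary facts about the model

*Proof of Lemma 4.* We use the sorting argument of Candès et al. (2006). Sort the blocks of $h$ by decreasing norm, and divide them into consecutive groups $h^{(0)},h^{(1)},\dots$ of size $t=\lceil r\ell\rceil$. For $j\ge1$ we have $|h^{(j)}|\le|h^{(j-1)}|_1/\sqrt t$, so $\sum_{j\ge1}|h^{(j)}|\le|h|_1/\sqrt t$. Applying (A3) to each group gives
$$|Uh|\le\beta|h|+\beta|h|_1/\sqrt t,\qquad\alpha|h|\le|Uh|+(\alpha+\beta)|h|_1/\sqrt t.$$
Take mean-square norms and use lightness. □

**Spherical features.** Let $a$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, so that $\mathbb Eaa^\top=\mathrm{Id}/d$. Subtracting a multiple of the identity, we may take $M$ traceless. Then
$$\mathbb E|Ma|^2=\frac{\|M\|_F^2}d,\qquad\mathbb E(a^\top Ma)^2=\frac{\|M\|_F^2+\operatorname{tr}M^2}{d(d+2)}\le\frac{2\|M\|_F^2}{d(d+2)}.$$
Hence $\mathbb E\operatorname{dist}(Ma,\mathbb Ra)^2\ge\frac12\mathbb E|Ma|^2$, which proves (A2) with $\mu=1/d$.

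## B Proof of the description-length corollary

Round the coordinates of $z$ independently and without bias to adjacent multiples of $\tau=\sqrt{\ell/(kL)}$. The result $\tilde z$ is nonnegative, $k$-sparse and finite-valued. Because the columns have unit norm, every coordinate projection $P$ satisfies
$$\|DP(\tilde z-z)\|^2\le k\tau^2/\ell=1/L.\tag{16}$$
In particular the new reconstruction error satisfies $\tilde\varepsilon\le\varepsilon+L^{-1/2}$.

**Marginal entropies.** Put $M=1+\rho\sqrt L$ and $q=k/m$. The integers $\tilde z_j/\tau$ have expected sum at most $\rho\sqrt{k\ell}/\tau=k(M-1)$. Bound each entropy by the cross-entropy against the law
$$\pi(0)=\frac1{1+q},\qquad\pi(a)=\frac q{(1+q)M}\Big(1-\frac1M\Big)^{a-1}\quad(a\ge1).$$
Using (5) and $N/\ell=1/p$, we obtain
$$\sum_jH(\tilde z_j)\le m\log(1+q)+k\log\frac Mq+k(M-1)\log\frac M{M-1}\le k\log\frac{e^2Mm}k\le(1+\theta)\ell L.$$

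**Joint entropy.** Let $\hat S=\{i:|\mathbb E[s_i\mid\tilde z]|\ge\mu/2\}$. By (10) and the lower bound on amplitudes, $\mathbb E|S\triangle\hat S|\le\lambda\ell$ with $\lambda=C(\tilde\varepsilon^2+1/r)$. Write $h_2$ for binary entropy. If $\lambda\le1$, subadditivity and concavity give
$$H(S\mid\tilde z)\le Nh_2(\lambda p)\le\lambda\ell\log\frac e{\lambda p}\le\lambda\ell L+\ell.$$
Since $H(S)\ge\ell L$, it follows that $H(\tilde z)\ge I(S;\tilde z)\ge(1-\lambda)\ell L-\ell$. This bound is trivial if $\lambda>1$.

The redundancy of $\tilde z$ is therefore at most $\theta+\lambda+1/L$. Its instability is zero, because $\kappa_{rk}$ depends only on the decoder and the weights. Apply Theorem 1 to $\tilde z$, use $\sqrt p\le1/L$, and return to $z$ by (16). □

## C Proof of simultaneous identification

**The norm of a true intervention.** For every real vector $v$,
$$C^{-1}\sum_ip_iv_i^2\le\mathbb E|UVs|^2\le C\sum_ip_iv_i^2.\tag{17}$$
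Indeed, independence gives $\mathbb E|UVs|^2=\sum_iv_i^2\,\mathbb E|U_i(s_i-\mathbb Es_i)|^2+|UV\mathbb Es|^2$, and $(1-p)\mu p_i\le\mathbb E|s_i-\mathbb Es_i|^2\le p_i$. The vector $h=V\mathbb Es$ satisfies $|h|^2\le\sum_ip_iv_i^2$ and $|h|_1^2\le\ell\sum_ip_iv_i^2$, so the inequality in Appendix A bounds the last term.

**A scalar rounding lemma.** We use the theorem of Friedgut, Kalai and Naor (2002). If $F:\{0,1\}^q\to\{0,1\}$ is within mean-square distance $Q$ of an affine function under the uniform measure, then $F$ differs from one of $0$, $1$, $\omega_a$, $1-\omega_a$ with probability $O(Q)$. The implied constant is absolute.

**Lemma 13.** *For $c\in\mathbb R^q$, let $Q(c)$ be the sum of the expectations of $\operatorname{dist}(\langle c,\omega\rangle,\{0,1\})^2$ under independent Bernoulli($1/2$) coordinates and under independent Bernoulli($1/4$) coordinates. Then $\operatorname{dist}(c,\{0,e_1,\dots,e_q\})^2=O(Q(c))$.*

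*Proof.* Write $Q=Q(c)$, and apply the cited theorem to the rounding of $\langle c,\omega\rangle$. Then $\langle c,\omega\rangle$ is within mean-square distance $O(Q)$ of one of the listed functions. In the first three cases, the variance of the difference gives the claim.

In the last case, its mean and variance give
$$c_a=-1+O(\sqrt Q),\qquad\sum_{b\ne a}c_b=2+O(\sqrt Q),\qquad\sum_{b\ne a}c_b^2=O(Q).$$
Under bias $1/4$ and conditioned on $\omega_a=1$, the sum $\langle c,\omega\rangle$ has mean $-1/2+O(\sqrt Q)$ and variance $O(Q)$. Its conditional mean-square distance from $\{0,1\}$ is at most $4Q$. So $Q$ is bounded below by an absolute constant, and $|c|^2\le2+O(Q)=O(Q)$. □

*Proof of Corollary 3.* Put $\Delta=\gamma+K\delta$. Decompose $DP_{G_a}z=UV^as+R_a$, with $R_a$ orthogonal in mean square to the linear space $\{UVs:v\in\mathbb R^N\}$. Apply Theorem 1 to the union indexed by $\omega\in\{0,1\}^q$. Orthogonality and (17) give
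$$\Big\|\sum_a\omega_aR_a\Big\|^2+\frac1\ell\sum_ip_i\operatorname{dist}\Big(\sum_a\omega_av_i^a,\{0,1\}\Big)^2\le C\Delta^2.$$
Averaging the first term over uniform $\omega$ gives $\sum_a\|R_a\|^2\le C\Delta^2$. Averaging the second under both biases gives $\sum_ip_iQ(c^i)\le C\Delta^2\ell$, where $c^i=(v_i^a)_a$.

For each $i$, choose a nearest point to $c^i$ in $\{0,e_1,\dots,e_q\}$, and put $i\in T_a$ if it is $e_a$. These sets are disjoint. Lemma 13 and (17) give $\sum_a\|U(V^a-P_{T_a})s\|^2\le C\Delta^2$, which completes the proof. □

## D Constructions

In this appendix the true directions are orthonormal vectors $e_i$, and the $s_i$ are independent Bernoulli($p$). Some atoms are given without normalization. Rescaling an atom and its coefficient changes none of $\varepsilon$, $\eta$, $\kappa$ or $\operatorname{err}$.

We use one entropy estimate twice. Indicators of mutually exclusive events with probabilities $q_j$ have total correlation at most $\sum_jq_j$, because $h_2(q_j)\le q_j\log(1/q_j)+q_j$.

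### D.1 Two autoencoders with no common atoms

Let $Q=t/p$, and arrange $N=2Q^2$ features in two $Q\times Q$ grids, so that $\ell=2Qt$. The first SAE has an atom $\mathbf 1_P/\sqrt{|P|}$ for every subset $P$ of a row with $t/2\le|P|\le2t$. In each row it activates the atom of the active pattern, if there is one, with coefficient $\sqrt{|P|}$. The second SAE uses columns.

The number $X$ of active features in a row has mean $t$ and variance at most $t$. Outside $[t/2,2t]$ we have $X\le2(X-t)^2/t$. Each row therefore contributes at most $2$ to the expected squared error, and $\varepsilon^2\le2/t$. Rows are independent and each has total correlation at most one, so $\eta\le1/(tL)\le1/t$.

The entries of an atom lie in $[0,\sqrt{2/t}]$, and a row meets a column in at most one feature. This gives both correlation bounds. Let $T$ be the first grid and $G$ the set of atoms supported in it. Then $DP_G=P_TD$, which gives the last assertion of Proposition 11. □

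### D.2 Sharpness

**Redundancy.** Let $\theta N$ be an integer, and put $g=\sqrt{K^2-1}$. For $i\le\theta N$, replace the atom $e_i$ by $e_i-gc_i$ and $c_i$, with coefficients $s_i$ and $gs_i$. Here the $c_i$ are orthonormal and orthogonal to the features. Delete all the $c_i$.

The inequality $h_0^2\le(1+g^2)\big(y^2+(h_0-gy)^2\big)$ for real $y,h_0$ gives $\kappa_k\le K$ for all $k$. Reconstruction is exact. The total correlation is $\theta Nh_2(p)$, so $\theta\le\eta\le2\theta$. The deleted vector is orthogonal to every true intervention, so $\operatorname{err}^2=g^2\theta$.

**Reconstruction error and certificate order.** Take orthonormal $c,c'$ orthogonal to the features, and set
$$k=\lceil2\ell\rceil,\qquad\lambda=\varepsilon_0/\sqrt\ell,\qquad g^2=(K^2-1)\big(\lambda^2+1/(2rk)\big).$$
Use the atoms $e_i-gc+\lambda c'$ together with the atom $c$. The code is $(s,g|S|)$ if $|S|<k$, and zero otherwise. Delete $c$.

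Let $h=(y,h_0)$ have at most $2rk$ nonzero entries, and put $\Sigma=\sum_iy_i$. Two applications of Cauchy–Schwarz give
$$|Dh|^2=|y|^2+\lambda^2\Sigma^2+(h_0-g\Sigma)^2\ge\Big(\lambda^2+\frac1{2rk}\Big)\Sigma^2+(h_0-g\Sigma)^2\ge\frac{h_0^2}{K^2}.$$
Hence $\kappa_{rk}\le K$.

As $N\to\infty$, the event $z=0$ has exponentially small probability, and outside it $z$ determines $s$. Thus $H(z)\ge Nh_2(p)-o(1)$, while $\sum_jH(z_j)\le Nh_2(p)+\log k$. So $\eta\to0$. Outside that event the residual is $\lambda|S|c'$ and the deleted vector is $g|S|c$. Since $\mathbb E|S|^2/\ell^2\to1$, the stated limits follow.

The same construction with $\lambda=0$ and $g=1$ shows why Corollary 3 needs joint stability. Each atom $e_i-c$ has deletion modulus at most $\sqrt2$ at every sparsity, and $\varepsilon,\eta\to0$. Yet half the energy of each such deletion is orthogonal to all true features.

**Stability.** Duplicate every atom $e_i$, and let the encoder choose a copy by an independent fair coin whenever $i$ is active. Reconstruction is exact, and the total correlation is at most $Np=\ell$. Deleting all first copies removes each active feature with probability $1/2$. The best fixed weights are $v_i=1/2$, which give $\operatorname{err}^2=1/4$. □
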